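# When Do Intact Subproblems Pay? An Instance-Wise Comparison of the Partial PPA S-ADMM with the Fully Proximal Symmetric ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial PPA symmetric ADMM (P3SADMM) leaves the $q$ subproblems of its second group intact, that is, free of proximal terms, and compensates with an extension step. The generalized symmetric ADMM (GS-ADMM) regularizes every subproblem and needs no such step. We compare them on individual convex problems. Speed is measured by the half-life: the number of iterations that halves the distance to the solution set, in the method's own norm, from every starting point. Let the first dual stepsize of P3SADMM be nonpositive, as it must be when $q\ge4$. If the first group has one block, an explicit GS-ADMM has, on every convex problem with a KKT point, a half-life at most an absolute constant times that of P3SADMM. For a first group of any size, a half-life $N$ for P3SADMM gives a half-life $O(N^2/q)$ for GS-ADMM. The square is necessary: with two blocks in the first group and any fixed $q\ge6$, there are quadratic programs on which P3SADMM has half-life $O(N)$ and every GS-ADMM in its published parameter range has half-life $\Omega(N^2)$. On other quadratic programs, for $q\ge4$, every P3SADMM in its published range is slower than one GS-ADMM by a factor of order at least $q$.

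**Keywords:** Separable convex optimization, Multiple blocks, Symmetric ADMM, Proximal regularization, Instance-wise complexity.

## 1 Introduction

This paper concerns the convex program with two groups of blocks

$$\min\Big\{\sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\ \Big|\ \sum_{i=1}^pA_ix_i+\sum_{j=1}^qB_jy_j=c\Big\}.\tag{1.1}$$

The functions $f_i,g_j$ are closed, proper and convex on Euclidean spaces, and they include any set constraints. Each $A_i$ and $B_j$ has full column rank, and the set $\Omega^*$ of KKT points is nonempty. Write $\mathcal A=(A_1,\dots,A_p)$, $\mathcal B=(B_1,\dots,B_q)$, $\mathcal K=(\mathcal A,\mathcal B)$, $u=(x,y)$ and $w=(u,\lambda)$. With $\theta(u)$ denoting the objective, the augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=\theta(u)-\langle\lambda,\mathcal Ku-c\rangle+\tfrac\beta2\|\mathcal Ku-c\|^2,\qquad\beta>0.$$

Minimizing $\mathcal L_\beta$ over several blocks in parallel can cause divergence [6]. The usual remedies are proximal terms [5, 7] and a relaxation step [6]. Adding both to the symmetric ADMM [4] gives

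$$\begin{cases}
\bar x_i=\arg\min_{x_i}\ \mathcal L_\beta(x_1^k,..,x_i,..,x_p^k,y^k,\lambda^k)+\frac{\sigma_1\beta}2\|A_i(x_i-x_i^k)\|^2,\\
\lambda^{k+\frac12}=\lambda^k-\tau\beta(\mathcal A\bar x+\mathcal By^k-c),\\
\bar y_j=\arg\min_{y_j}\ \mathcal L_\beta(\bar x,y_1^k,..,y_j,..,y_q^k,\lambda^{k+\frac12})+\frac{\sigma_2\beta}2\|B_j(y_j-y_j^k)\|^2,\\
\bar\lambda=\lambda^{k+\frac12}-s\beta(\mathcal A\bar x+\mathcal B\bar y-c),\\
w^{k+1}=w^k+\alpha(\bar w-w^k).
\end{cases}\tag{1.2}$$

Throughout, $\gamma:=\tau+s>0$.

The GS-ADMM of Bai et al. [3] uses only the first remedy. Its parameter range can be written as

$$\alpha=1,\quad\sigma_1>p-1,\quad\sigma_2>q-1,\quad\tau\le1,\quad(2-\gamma)(1+\tau)>(1-s)^2.\tag{1.3}$$

Building on [2], Shen, Zuo and Yu [1] proposed P3SADMM, in which the second group is intact. Its range is

$$\sigma_2=0,\quad\sigma_1=\sigma>p-1,\quad|1+\tau|<2/\sqrt q,\quad0<\alpha<\bar\alpha,\tag{1.4}$$

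where $\bar\alpha$ is the smallest positive zero of

$$\chi(\alpha)=(2-\alpha\gamma)\Big(\frac{2-\alpha}q-\alpha s\Big)-(1+\tau-\alpha\gamma)^2.$$

Below, the names GS-ADMM and P3SADMM always include the restrictions (1.3) and (1.4).

The motivation in [1, 2] is that intact subproblems may give faster convergence. We ask whether they ever do: *is there a problem on which P3SADMM is substantially faster than every GS-ADMM?*

Existing results do not decide this. Rate bounds are available for each remedy separately [6, 7, 9], but upper bounds cannot rank two methods on a given problem. Deng et al. [7] compared the remedies numerically for the fully parallel scheme. He et al. [8] observed that the relaxation factor tends to zero as the number of blocks grows. However, the proximal weight grows at the same time, and both methods can retune $\beta$. Some ADMM variants are known to generate identical iterates [10, 11], but the two methods here are not equivalent in that sense. We know of no earlier instance-wise comparison of them.

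We measure speed by the half-life (Definition 2.1). The answer depends on the size of the *first* group.

- If $p=1$ and $\tau\le0$, P3SADMM gains at most an absolute constant factor over one explicit GS-ADMM, on every instance of (1.1) (Theorem 3.1). No smoothness or error bound is assumed.
- For any $p$ and $\tau\le0$, the gain is at most quadratic (Theorem 3.2). For $p=2$ and each $q\ge6$, a quadratic gain over all GS-ADMM parameters does occur (Theorem 4.2).
- For $p=1$ and $q\ge4$, P3SADMM can lose a factor of order $q$, whatever its parameters (Theorem 4.1).

By (1.4), the condition $\tau\le0$ is automatic when $q\ge4$.

The main proof treats the two methods as discretizations of one monotone flow. This idea comes from nonlinear semigroup theory, where it is applied to proximal sequences [12, 13, 14]. Here it requires a GS-ADMM whose norm matches that of P3SADMM on feasible directions, and estimates that are uniform in $q$ and in the parameters. We also use the matrices $H$ and $G$ of [1, 3], the monotonicity of step lengths as in [15], and an augmented Lagrangian descent estimate in the spirit of [16].

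Section 2 collects the basic identities. Section 3 constructs the competing GS-ADMM and proves the comparison theorems. Section 4 gives two quadratic examples, and Section 5 concludes.

## 2 Preliminaries

Let $D_A=\operatorname{diag}(A_i^TA_i)$ and $D_B=\operatorname{diag}(B_j^TB_j)$. Then $\mathcal A^T\mathcal A\preceq pD_A$ and $\mathcal B^T\mathcal B\preceq qD_B$. Put

$$H_x=\beta\big((1+\sigma_1)D_A-\mathcal A^T\mathcal A\big),\quad H_y=\beta\big((1+\sigma_2)D_B-\tau\mathcal B^T\mathcal B\big),\quad P=\operatorname{diag}(H_x,H_y).$$

The strip condition in (1.4) is equivalent to $1/q-\tau>(1-\tau)^2/4$. Hence $P\succ0$ under either (1.3) or (1.4).

Let $T$ denote one iteration of (1.2). To a point $w$ with subproblem solution $\bar u$ we attach

$$d=\bar u-u,\quad r=\mathcal A\bar x+\mathcal By-c,\quad e=\mathcal K\bar u-c=r+\mathcal Bd_y,\quad\mu=\lambda-\tau\beta\mathcal By.$$

The subproblems are strongly convex, and their solution is characterized by $\xi\in\partial\theta(\bar u)$, where

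$$\xi_x=\mathcal A^T(\lambda-\beta r)-H_xd_x,\qquad\xi_y=\mathcal B^T\big(\lambda-(1+\tau)\beta r\big)-\beta(1+\sigma_2)D_Bd_y.\tag{2.1}$$

Equivalently,

$$\xi=\mathcal K^T(\lambda-\beta r)-\tau\beta(0,\mathcal B^Te)-Pd.\tag{2.2}$$

In the coordinates $(u,\mu)$, the iteration and the norm used in [1, 3] are

$$Tw=w+\alpha v,\qquad v=v(w)=(d,-\gamma\beta e),\qquad\|w\|_H^2=\|u\|_P^2+\frac{\|\mu\|^2}{\gamma\beta}.$$

Every point of $\Omega^*$ is fixed by $T$. We write $\operatorname{dist}_H(w)$ for the $H$-distance from $w$ to $\Omega^*$.

**Definition 2.1** *The half-life of a method on an instance of (1.1) is the least $N\ge1$ such that $\operatorname{dist}_H(T^Nw)\le\frac12\operatorname{dist}_H(w)$ for all $w$. It is $\infty$ if no such $N$ exists.*

We need two quadratic forms in $(d,r)$:

$$Q=\|d_x\|_{H_x}^2+\beta(1+\sigma_2)\|d_y\|_{D_B}^2+\beta\|r\|^2+(1+\tau)\beta\langle r,\mathcal Bd_y\rangle$$

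and $G=2Q-\alpha\|v\|_H^2$. Explicitly,

$$\begin{aligned}G={}&(2-\alpha)\big(\|d_x\|_{H_x}^2+\beta(1+\sigma_2)\|d_y\|_{D_B}^2\big)\\&+\beta\big[(2-\alpha\gamma)\|r\|^2+2(1+\tau-\alpha\gamma)\langle r,\mathcal Bd_y\rangle-\alpha s\|\mathcal Bd_y\|^2\big].\end{aligned}\tag{2.3}$$

**Lemma 2.1** *Apply (1.2) to two points, and let each symbol denote the difference of its two values. Then*

$$\|w+\alpha v\|_H^2=\|w\|_H^2-\alpha G-2\alpha\langle\xi,\bar u\rangle,\qquad\langle\xi,\bar u\rangle\ge0.\tag{2.4}$$

**Proof** The inequality is the monotonicity of $\partial\theta$. Substituting $\lambda=\mu+\tau\beta\mathcal By$ in (2.1) and pairing with $\bar u=u+d$ gives

$$\langle\xi,\bar u\rangle=\langle\mu,e\rangle-\langle u,Pd\rangle-Q=-\langle w,v\rangle_H-Q.$$

Expanding $\|w+\alpha v\|_H^2$ gives (2.4). □

**Lemma 2.2** *For P3SADMM, $\alpha<2$ and $G$ is positive definite. Thus $T$ is $H$-nonexpansive and $\|v(w^k)\|_H$ is nonincreasing. If $\tau\le0$, then also*

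$$|\tau|<3,\qquad\alpha q<8,\qquad\alpha q\gamma<2,\qquad\beta\|\mathcal By\|^2\le4\|y\|_{H_y}^2.\tag{2.5}$$

**Proof** Since $\chi(0)>0$ and $\chi(2)=-(1-\tau)^2$, we have $\bar\alpha\le2$. Neither factor of the product in $\chi$ can vanish on $[0,\bar\alpha)$. Hence $\alpha\gamma<2$ and $\alpha(1+qs)<2$.

The form (2.3) is the sum of

$$(2-\alpha)\big(\|d_x\|_{H_x}^2+\beta\|d_y\|_{D_B}^2-\beta\|\mathcal Bd_y\|^2/q\big)\ge0$$

and a form in $(r,\mathcal Bd_y)$ with positive diagonal and determinant $\beta^2\chi(\alpha)>0$. So $G$ is positive definite, and (2.4) gives the next two claims.

If $\tau\le0$, then $1/q-\tau>1/4$, which gives the last bound in (2.5). Moreover $s\ge\gamma$ and $1+qs>1-q\tau>q/4$. The two bounds on $\alpha$ now follow from $\alpha(1+qs)<2$, and $|\tau|<3$ follows from (1.4). □

**Lemma 2.3** *Consider P3SADMM on any instance.*

*(a) If its half-life is $N$, then $\operatorname{dist}_H(w)\le2\alpha N\|v(w)\|_H$ for all $w$.*

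*(b) If, for some $R>0$, $\operatorname{dist}_H(w)\le R$ implies $\operatorname{dist}_H(T^Nw)\le R/2$, then $\alpha N\ge1/2$.*

**Proof** By Lemma 2.2, $\|T^Nw-w\|_H\le\alpha N\|v(w)\|_H$. This proves (a).

For (b), fix $w^*\in\Omega^*$ and $\zeta$ with $\mathcal K^T\zeta\ne0$. Put

$$d=P^{-1}\mathcal K^T\zeta,\qquad u=u^*-d,\qquad\lambda=\lambda^*+\zeta-\beta\mathcal Bd_y.$$

By (2.2), the subproblem solution at this point is $u^*$, so $v=(d,0)$. As $d$ is $P$-orthogonal to $\ker\mathcal K$, we have $\operatorname{dist}_H(w)\ge\|d\|_P=\|v\|_H$. Scale $\zeta$ so that $\operatorname{dist}_H(w)=R$. Then $\operatorname{dist}_H(T^Nw)\ge(1-\alpha N)R$. □

## 3 A fully proximal partner of P3SADMM

In this section we fix a P3SADMM with $\tau\le0$. The letter $C$ denotes absolute constants. They do not depend on $p$, $q$, the parameters or the instance.

### 3.1 Algorithm

**Algorithm: the partner of P3SADMM.** Let $b=4\sqrt{1+\gamma}$ and $h=1/(8qb)$. Run (1.2) with no extension step ($\alpha'=1$) and

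$$\beta'=b\beta,\quad\tau'=\frac\tau b,\quad s'=\frac{h\gamma-\tau}b,\quad\sigma_1'=p-1+8q\big(\sigma+p|\tau|(1-h)\big),\quad\sigma_2'=8q-1.\tag{3.1}$$

**Remark 3.1** The partner is a GS-ADMM. Indeed, $0<\gamma'\le1/128$ and $-3/4<\tau'\le0$. So $0<1-s'<1+\tau'\le1<2-\gamma'$, which gives (1.3). The rule (3.1) does not involve the problem data.

Dividing $\theta$ and $\lambda$ by $\beta$, and changing basis within each block, we may assume $\beta=1$, $D_A=I$ and $D_B=I$.

Primes mark quantities of the partner. We write its primal increment as $hd'$, and we let $H'$ be $h$ times its norm matrix. This scaling does not affect its half-life. Since $\tau'\beta'=\tau$, both methods use the same variable $\mu$. We obtain

$$\begin{gathered}\xi_x'=\mathcal A^T(\lambda'-br')-H_x'd_x',\qquad\xi_y'=\mathcal B^T\big(\lambda'-(b+\tau)r'\big)-d_y',\\e'=r'+h\mathcal Bd_y',\qquad T'w'=w'+h(d',-\gamma e'),\\\|w\|_{H'}^2=\|x\|_{H_x'}^2+\|y\|^2+|\tau|h\|\mathcal By\|^2+\|\mu\|^2/\gamma,\end{gathered}\tag{3.2}$$

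where

$$H_x'=\big(\sigma+p|\tau|(1-h)\big)I+\frac{pI-\mathcal A^T\mathcal A}{8q}\ \succeq\ \sigma I+|\tau|(1-h)\mathcal A^T\mathcal A.\tag{3.3}$$

Define

$$E=H_x'-H_x-|\tau|(1-h)\mathcal A^T\mathcal A.$$

If $p=1$, then $\mathcal A^T\mathcal A=I$ and $E=0$. If $p\ge2$, then $\sigma>p/2$, so $\|E\|+\|H_x'\|\le C\sigma$. In both cases $H_x\preceq2\sigma I\preceq2H_x'$.

**Remark 3.2** For $p=1$, the norms $H$ and $H'$ agree on all vectors with $\mathcal Ax+\mathcal By=0$. The two methods therefore measure the error of a feasible point identically.

### 3.2 Comparison analysis

At a point $w'$, put $\rho'=\mathcal Ku'-c=r'-h\mathcal Ad_x'$ and

$$\eta^2=\|d_x'\|_{H_x'}^2+\|d_y'\|^2+b^2\big(\|r'\|^2+\|e'\|^2\big).$$

The contraction inequality alone bounds $\sum\eta^2$ by a multiple of $q^2b^2$. The next lemma saves a factor $q$ by using function values.

**Lemma 3.1** *Let the partner start at $H'$-distance at most $R$ from $\Omega^*$. Then this distance is nonincreasing, and the values $\eta_l$ at its iterates satisfy*

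$$\sum_{l\ge q}\eta_l^2\le CR^2/\alpha.\tag{3.4}$$

**Proof** We omit primes on the iterates and residuals. Let $w^*$ be a solution nearest to $w^0$. Translating the variables and subtracting an affine function from $\theta$, we may assume $w^*=0$, $c=0$ and $\theta\ge\theta(0)=0$.

By (2.3) and Remark 3.1, the partner's form $G$ is at least

$$b\big[(2-\gamma')\|r\|^2-2\|r\|\|e-r\|+7\|e-r\|^2\big]\ge b\big(\|r\|^2+\|e-r\|^2\big).$$

Also $\langle\xi,u^{l+1}\rangle\ge\theta(u^{l+1})$. Multiplying (2.4) by $h$ gives

$$\|w^{l+1}\|_{H'}^2\le\|w^l\|_{H'}^2-\frac{\|r_l\|^2+\|e_l-r_l\|^2}{8q}-2h\,\theta(u^{l+1}).$$

The same argument applies at every solution, so the distance is nonincreasing. Summing gives

$$\sum_{l\ge0}\big(\|r_l\|^2+\|e_l\|^2\big)\le24qR^2,\qquad\sum_{l\ge1}\theta(u^l)\le4qbR^2.\tag{3.5}$$

It remains to bound $a_l:=\|d_x\|_{H_x'}^2+\|d_y\|^2$. For $l\ge1$ we have $\rho_l=e_{l-1}$, and we define

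$$\Phi_l=\theta(u^l)-\langle\lambda^l,\rho_l\rangle+\big(\tfrac b2+\tau\big)\|\rho_l\|^2=\theta(u^l)-\langle\mu^l-\tau\mathcal Ax^l,\rho_l\rangle+\tfrac b2\|\rho_l\|^2.$$

Convexity and (3.2) give

$$\theta(u^{l+1})-\theta(u^l)\le\langle\lambda^l-br_l,e_l-\rho_l\rangle-\tau\langle r_l,e_l-r_l\rangle-ha_l.$$

Since $\lambda^{l+1}-\lambda^l=-h\gamma e_l+\tau(e_l-r_l)$, it follows that

$$\Phi_{l+1}-\Phi_l\le-ha_l+h\gamma\|e_l\|^2+\tfrac b2\big(\|e_l-r_l\|^2-\|\rho_l-r_l\|^2\big)+\tau\big(\|r_l\|^2-\|\rho_l\|^2\big).$$

Here $\frac b2\|e_l-r_l\|^2\le\frac h{16}\|d_y\|^2$. By (3.3) and $h\le1/32$, the last term is at most

$$h|\tau|\big(4\|r_l\|^2+(\tfrac14+h)\|\mathcal Ad_x\|^2\big)\le12h\|r_l\|^2+\tfrac h2\|d_x\|_{H_x'}^2.$$

Therefore

$$\Phi_{l+1}-\Phi_l\le-\tfrac h2a_l+h\big(\gamma\|e_l\|^2+12\|r_l\|^2\big).\tag{3.6}$$

From $\|w^l\|_{H'}\le R$ we get $\|\mu^l-\tau\mathcal Ax^l\|\le(\sqrt\gamma+2)R\le bR$. By (3.5), the average of $\Phi_1,\dots,\Phi_q$ is then at most $CbR^2$, and $\liminf\Phi_l\ge0$. Sum (3.6) from an index $l\le q$ with $\Phi_l\le CbR^2$. This gives $\sum_{l\ge q}a_l\le Cqb^2R^2$.

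Together with (3.5), we obtain $\sum_{l\ge q}\eta_l^2\le Cqb^2R^2$. Finally, $qb^2\le160/\alpha$ by (2.5). □

We compare the two methods through the affine maps

$$X(w)=\big(H_x^{1/2}x,\ y,\ \sqrt{|\tau|}\,\mathcal By,\ \mu/\sqrt\gamma\big),\qquad X'(w')=X(w')-\big(0,0,\sqrt{|\tau|}(1-h)\rho',0\big).$$

Note that $\|X(w)\|=\|w\|_H$. If $p=1$, expanding the squares shows that

$$\|w'-w^*\|_{H'}^2=\|X'(w')-X(w^*)\|^2+|\tau|h(1-h)\|\rho'\|^2\qquad(w^*\in\Omega^*).\tag{3.7}$$

Define the velocities

$$V=\frac{X(Tw)-X(w)}\alpha,\qquad V'=\frac{X'(T'w')-X'(w')}h.$$

Then $\|V\|=\|v\|_H$. Their third components are $V_3=\sqrt{|\tau|}\,\mathcal Bd_y$ and $V_3'=\sqrt{|\tau|}\big(h\mathcal Bd_y'-(1-h)\mathcal Ad_x'\big)$. By (3.2) and (3.3), each of the vectors

$$br',\quad be',\quad h\mathcal Bd_y',\quad H_x^{1/2}d_x',\quad d_y',\quad\sqrt{|\tau|}\,\mathcal Ad_x',\quad\sqrt{|\tau|}\,\rho',\quad V'\tag{3.8}$$

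has norm at most $C\eta$. For $p\ge2$ the same holds for $\rho'$.

**Lemma 3.2** *Let $\iota=0$ if $p=1$ and $\iota=1$ otherwise. For arbitrary points $w$ and $w'$,*

$$\langle X(w)-X'(w'),V-V'\rangle\le-\tfrac\alpha2\|V\|^2+C\eta\big(\|V\|+\eta+\iota\|w-w'\|_H\big).\tag{3.9}$$

**Proof** Let $\Delta$ denote an unprimed quantity minus its primed counterpart, so that $\Delta\bar x=\Delta x+d_x-hd_x'$. Monotonicity of $\partial\theta$, with (2.1) and (3.2), gives

$$\begin{aligned}0\le{}&\langle\Delta\mu+\tau\mathcal B\Delta y-r+br',\Delta e\rangle-\tau\langle\Delta r,\mathcal B(\Delta y+d_y-hd_y')\rangle\\&-\langle H_xd_x-H_x'd_x',\Delta\bar x\rangle-\langle\Delta d_y,\Delta y+d_y-hd_y'\rangle.\end{aligned}$$

Substitute the definition of $E$ and the identities

$$\Delta e-\Delta r=\mathcal B(d_y-hd_y'),\qquad\mathcal A\Delta\bar x=\Delta r-\mathcal B\Delta y.$$

The terms containing $\mathcal B\Delta y$ combine into $-\sqrt{|\tau|}\langle\mathcal B\Delta y,V_3-V_3'\rangle$. Hence

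$$\begin{aligned}\langle X(w)-X'(w'),V-V'\rangle\le{}&-\langle r-br',\Delta e\rangle-\tau\langle\Delta r,\mathcal B(d_y-hd_y')\rangle\\&-\langle\Delta d_x,d_x-hd_x'\rangle_{H_x}-\langle\Delta d_y,d_y-hd_y'\rangle\\&+|\tau|(1-h)\langle\mathcal Ad_x',\Delta r\rangle+\sqrt{|\tau|}(1-h)\langle\rho',V_3-V_3'\rangle\\&+\langle Ed_x',\Delta\bar x\rangle.\end{aligned}$$

The products of two unprimed factors add up to $-Q$. Every other product in the first three lines has a factor controlled by (3.8). Since $\|\mathcal Bd_y\|\le2\|V\|$ by (2.5), these products total at most $C\eta(\|V\|+\|r\|+\eta)$.

The last term vanishes for $p=1$. For $p\ge2$ it is at most $C\eta\sqrt\sigma\|\Delta\bar x\|$, and

$$\sqrt\sigma\|\Delta\bar x\|\le\|\Delta\bar x\|_{H_x}+\|\mathcal A\Delta\bar x\|\le C\big(\|w-w'\|_H+\|V\|+\|r\|+\eta\big).$$

It remains to remove $\|r\|$. We have $Q\ge\|r\|^2-4\|r\|\|V\|$, so

$$\|r\|^2\le2Q+16\|V\|^2\le G+18\|V\|^2.$$

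Since $G\ge0$, this gives $C\eta\|r\|\le G/2+C'\eta(\|V\|+\eta)$. Now use $-Q=-G/2-\alpha\|V\|^2/2$. □

**Lemma 3.3** *For every $w'$ there is a point $w$ with $\|w-w'\|_H=\|v(w)\|_H\le C\eta$, where $\eta$ is evaluated at $w'$.*

**Proof** By Lemma 2.2, the map $w\mapsto(\alpha w'+Tw)/(1+\alpha)$ is a strict contraction. Its fixed point satisfies $w-w'=v(w)$. By (3.8), both arguments of the inner product in (3.9) are then within $C\eta$ of $V$. Hence $\|V\|^2\le C\eta(\|V\|+\eta)$, which proves the claim. □

**Theorem 3.1** *Let $p=1$, and consider a P3SADMM with $\tau\le0$ on any instance of (1.1). Suppose that, for some $N$, $R>0$ and $R_1\le R/2$,*

$$\operatorname{dist}_H(w)\le R\quad\Longrightarrow\quad\operatorname{dist}_H(T^Nw)\le R_1.$$

*Then, for every $\varepsilon\in(0,1]$, the partner takes every point at $H'$-distance at most $R$ to $H'$-distance at most $R_1+\varepsilon R$ within $CN/\varepsilon^2$ iterations.*

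*In particular, if P3SADMM has half-life $N$, the partner has half-life at most $CN$.*

**Proof** By Lemma 2.3(b), $\alpha N\ge1/2$. Put $\nu=\lfloor\alpha N/h\rfloor$. By (2.5), $q\le16N$ and $\nu\le320N$.

Let $\{w'^l\}$ be a sequence of the partner starting at distance at most $R$. For $l\ge q$ set

$$\delta_l^2=\alpha N\eta_l^2+h\sum_{i=l}^{l+\nu}\eta_i^2+\eta_{l+\nu}^2.$$

By (3.4),

$$\sum_{l\ge q}\delta_l^2\le\big(\alpha N+h(\nu+1)+1\big)CR^2/\alpha\le CNR^2.$$

Given an integer $J\ge1$, choose $l\in[q,q+J)$ such that $\delta:=\delta_l\le CR\sqrt{N/J}$.

Start P3SADMM at the point $w^0$ that Lemma 3.3 associates with $w'^l$. By Lemma 2.2, all its velocities satisfy $\|V^k\|\le C\eta_l$.

Let $Y(t)$ be the piecewise linear curve with $Y(k\alpha)=X(w^k)$. Let $Y'(t)$ be the piecewise linear curve with $Y'(ih)=X'(w'^{\,l+i})$. Then $\|Y(0)-Y'(0)\|\le C\eta_l\le C\delta$. When $k\alpha<t<(k+1)\alpha$ and $ih<t<(i+1)h$, inequality (3.9) with $\iota=0$ yields

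$$\frac d{dt}\,\frac12\|Y-Y'\|^2\le\Big(t-k\alpha-\frac\alpha2\Big)\|V^k\|^2+C\eta_{l+i}\big(\|V^k\|+\eta_{l+i}\big).$$

The first term integrates to zero over each step of P3SADMM. The integral of the second over $[0,\alpha N]$ is at most $C\delta^2$. Also $\|Y'(\alpha N)-Y'(\nu h)\|\le C\eta_{l+\nu}$. Consequently,

$$\|X(w^N)-X'(w'^{\,l+\nu})\|\le C\delta.\tag{3.10}$$

By (3.7) and Lemma 3.1, $\operatorname{dist}_H(w^0)\le R+C\delta$. So $w^0$ is within $C\delta$ of a point to which the hypothesis applies, and nonexpansiveness gives $\operatorname{dist}_H(w^N)\le R_1+C\delta$. Combining this with (3.7), (3.8) and (3.10), we get

$$\operatorname{dist}_{H'}(w'^{\,l+\nu})\le R_1+CR\sqrt{N/J}.$$

Take $J=\lceil C^2N/\varepsilon^2\rceil$ and note that $l+\nu\le J+336N$. This proves the first assertion.

If P3SADMM has half-life $N$, the hypothesis holds for every $R$ with $R_1=R/2$. Apply the first assertion twice with $\varepsilon=1/5$, and use $0.7^2<1/2$. □

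**Theorem 3.2** *Let $p$ be arbitrary. If a P3SADMM with $\tau\le0$ has half-life $N$ on an instance of (1.1), then its partner has half-life at most $C\alpha N^2\le8CN^2/q$.*

**Proof** For $p=1$ this follows from Theorem 3.1, because $\alpha N\ge1/2$.

Let $p\ge2$. Lemmas 2.3 and 3.3 give $\operatorname{dist}_H(w')\le C\alpha N\eta$ for every $w'$. We also have

$$\|x\|_{H_x'}^2\le C\big(\|x\|_{H_x}^2+\|\mathcal Ax\|^2\big),\qquad\mathcal A(x'-x^*)=\rho'-\mathcal B(y'-y^*).$$

With (2.5), these give

$$\operatorname{dist}_{H'}(w')\le C\big(\operatorname{dist}_H(w')+\|\rho'\|\big)\le C\alpha N\eta.$$

Let the partner start at distance $R$. By (3.4), some $l\in[q,q+J)$ has $\eta_l^2\le CR^2/(\alpha J)$. At this index the squared distance is at most $C\alpha N^2R^2/J$. Choose $J=\lceil4C\alpha N^2\rceil$, and note that $q\le8/\alpha\le32\alpha N^2$. □

## 4 Two families of quadratic programs

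This section gives linearly constrained quadratic programs (LCQP) that separate the two methods. Each lower bound holds for all parameters of the slower method, including $\beta$.

### 4.1 An LCQP on which intact subproblems lose

**Theorem 4.1** *Let $p=1$, $q\ge4$ and $L\ge1$. Take $A_1=(1,0)^T$, $f_1=0$, $B_j=I_2$, $c=0$ and $g_j(z)=\frac12(z_1^2/L+Lz_2^2)$. One GS-ADMM has half-life at most $CL$, with $C$ absolute. Every P3SADMM has half-life at least $qL/16$.*

**Proof** The only KKT point is $0$.

The upper bound is a standard argument, as in [17]. Take $\beta=1/(2q)$, $\tau=0$, $s=1$, $\sigma_1=1$ and $\sigma_2=2q-1$. Then

$$G\ge\beta|d_x|^2+\tfrac12\|d_y\|^2+\beta\|r\|^2,\qquad2\langle\xi,\bar u\rangle\ge\big(\|\bar y\|^2+\|\xi_y\|^2\big)/L.$$

The relations $y=\bar y-d_y$, $\lambda=\xi_{y_j}+\beta r+d_{y_j}$ and $A_1x=r-\mathcal By-A_1d_x$ give

$$\|w\|_H^2=\beta x^2+\|y\|^2+2q\|\lambda\|^2\le C\big(G+\|\bar y\|^2+\|\xi_y\|^2\big).$$

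By (2.4), $\|Tw\|_H^2\le\big(1-1/(CL)\big)\|w\|_H^2$.

Now let a P3SADMM have half-life $N$. Since $q\ge4$, we have $\tau<0$. We apply Lemma 2.3(a) at two points, both verified through (2.1).

First, let $a=1/\big(L\beta(1-\tau q)\big)$, and take $x=-q$, $y_j=(1+a,0)$ and $\lambda=(\beta qa,0)$. Then $\bar x=x$, $\bar y_j=(1,0)$ and $e=0$. So

$$2\alpha N\ge\|w\|_H/\|v\|_H\ge1/a\ge L\beta q/4.$$

Second, take $x=0$, $y_j=(0,1)$ and $\lambda=(0,L+(1+\tau)\beta q)$. Then $d=0$, $e=(0,q)$ and $\mu=(0,L+\beta q)$. So $2\alpha N\ge L/(\gamma\beta q)$.

Multiplying the two bounds gives $N^2\ge L^2/(16\alpha^2\gamma)$. By (2.5), $\alpha^2\gamma<16/q^2$. □

### 4.2 An LCQP on which intact subproblems win

**Theorem 4.2** *Let $p=2$ and $q\ge6$. There are a fixed P3SADMM and a constant $C_q$ with the following property. For every sufficiently small $\varepsilon>0$, there is a convex LCQP on which this P3SADMM has half-life at most $C_q/\varepsilon$, while every GS-ADMM has half-life at least $1/(C_q\varepsilon^2)$.*

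Thus Theorem 3.1 fails for $p=2$, and the exponent $2$ in Theorem 3.2 cannot be lowered.

**Proof** *Step 1: two ratios that separate the methods.* For the scheme (1.2), put

$$m_i=1+\sigma_i,\qquad M=m_1+m_2-1-\tau+\tau^2/\gamma,\qquad\kappa_i=2m_i/M\quad(i=1,2).$$

For GS-ADMM, $m_1+m_2>q+2$ and $M\ge m_1+m_2-2$. Hence $\kappa_1+\kappa_2\le2+4/q$.

For P3SADMM, let $\sigma\downarrow1$, $s\to\infty$ and $\tau\uparrow-1+2/\sqrt q$. Then $\kappa_1+\kappa_2\to2+4/(3\sqrt q-2)$, which exceeds $2+4/q$. Fix a P3SADMM with $\beta=1$ whose ratios satisfy $\kappa_1^P+\kappa_2^P=2+4/q+2\delta$ for some $\delta>0$. Every GS-ADMM then has

$$\kappa_i\le\kappa_i^P-\delta\quad\text{for }i=1\text{ or }i=2.\tag{4.1}$$

*Step 2: the instance.* For $\kappa\ge0$, consider the problem in four scalar variables

$$\min\ \tfrac\varepsilon2(u_1-\kappa u_2)^2\quad\text{s.t.}\quad u_1+u_3=0,\quad u_2+u_4=0,\quad\varepsilon(u_1+u_2)=0.\tag{4.2}$$

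Its only KKT point is $0$. We assign its variables to blocks in two ways:

- Type 1: $(u_1,u_2)$ belongs to $x_1$, $u_3$ to $y_1$, and $u_4$ to $x_2$.
- Type 2: $(u_1,u_2)$ belongs to $y_1$, $u_3$ to $x_1$, and $u_4$ to $y_2$.

Take the direct sum of the copies of type $i$, for $i=1,2$ and all $\kappa\in\varepsilon^2\mathbb Z\cap[0,\kappa_i^P-\delta]$. Add one more summand, in which each $y_j$ has a scalar variable of zero cost and these $q$ variables must sum to zero. The iteration, the squared norm and the solution set all split over the summands.

*Step 3: P3SADMM is fast.* On a copy of type $i$, the iteration is a matrix $T_\varepsilon$ that depends smoothly on $(\varepsilon,\kappa)$, including at $\varepsilon=0$. The fixed space of $T_0$ is

$$\Omega_0=\{u_3=-u_1,\ u_4=-u_2,\ \lambda_1=\lambda_2=0\}.$$

By Lemma 2.2 and (2.4), $T_0$ is nonexpansive and strictly decreases the norm of every vector outside $\Omega_0$. So the $H$-orthogonal complement of $\Omega_0$ is invariant, and $T_0$ has norm less than $1$ there. The same reasoning gives the extra summand a finite half-life, independent of $\varepsilon$.

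At $\varepsilon=0$, the squared norm on $\Omega_0$ is $Mu_1^2+2m_iu_2^2+\lambda_3^2/\gamma$. For $w,\hat w\in\Omega_0$, formula (2.2) gives

$$\begin{aligned}\langle\hat w,v(w)\rangle_H&=\langle\mathcal K\hat u,\lambda-r\rangle-\langle\hat\lambda,e\rangle-\langle\hat u,\xi\rangle\\&=\varepsilon\big[(\hat u_1+\hat u_2)\lambda_3-\hat\lambda_3(u_1+u_2)-(\hat u_1-\kappa\hat u_2)(u_1-\kappa u_2)\big]+O(\varepsilon^2).\end{aligned}$$

Hence the diagonal block of $T_\varepsilon$ on $\Omega_0$ is $I+\alpha\varepsilon Z+O(\varepsilon^2)$, where $Z$ is the matrix of the system

$$M\dot u_1=\lambda_3-(u_1-\kappa u_2),\qquad2m_i\dot u_2=\lambda_3+\kappa(u_1-\kappa u_2),\qquad\dot\lambda_3=-\gamma(u_1+u_2).$$

The off-diagonal blocks are $O(\varepsilon)$, and the two diagonal blocks have separated spectra. By smooth dependence of spectral projections [18, Chapter II], a similarity $I+O(\varepsilon)$ removes the off-diagonal blocks and changes the first block by $O(\varepsilon^2)$.

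Along the system above, the squared norm decreases at the rate $2|u_1-\kappa u_2|^2$. So an eigenvector of $Z$ whose eigenvalue $z$ has $\operatorname{Re}z\ge0$ must satisfy $u_1=\kappa u_2$. The first two equations then give $z(M\kappa-2m_i)u_2=0$. Since $\kappa\ne\kappa_i^P$, we get $zu_2=0$ and thus $\lambda_3=0$. The third equation gives $u_1=u_2=0$, a contradiction.

Therefore all eigenvalues of $Z$ have negative real part. By compactness of $[0,\kappa_i^P-\delta]$, we have $\|T_\varepsilon^k\|_H\le C_q\exp(-\varepsilon k/C_q)$ for small $\varepsilon$, uniformly in $\kappa$. This proves the upper bound.

*Step 4: every GS-ADMM is slow.* Fix a GS-ADMM. The last inequality of (1.3) describes the interior of an ellipse containing the origin, and neither factor on its left can vanish there. So $\gamma<2$ and $|\tau|\le1$.

A copy of (4.2) involves at most two $y$-blocks, and $m_2>6$. On such a copy, (2.3) gives

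$$G/\beta\ge(2-\gamma)\|r\|^2+2(1-s)\langle r,\mathcal Bd_y\rangle+(3-s)\|\mathcal Bd_y\|^2\ge0,$$

where we used $3-s>1+\tau$ and (1.3). Thus $T$ is nonexpansive on each copy.

Choose $i$ as in (4.1), write $m=m_i$, and take the copy of type $i$ with $\kappa=\varepsilon^2\lfloor\kappa_i/\varepsilon^2\rfloor\le3$. We construct a complex approximate eigenvector of $T$. The gradient of the objective will vanish at its subproblem solution, so after rescaling we may assume $\beta=1$. We will use

$$M\ge(m_1+m_2)/2+\tau^2/\gamma.\tag{4.3}$$

Set

$$d_1=-d_3=\frac\varepsilon M,\qquad d_2=-d_4=\frac\varepsilon{2m},\qquad\omega=\sqrt{\gamma\varepsilon(1+\kappa)d_2}\le\varepsilon\sqrt\gamma.$$

Let $j\in\{1,3\}$ index the $y$-variable of the first constraint, and put $e_1=\tau d_j/\gamma$. With $\mathrm i$ the imaginary unit, define

$$\bar u_2=-\bar u_4=\frac{d_2}{\mathrm i\omega},\qquad\bar u_1=\kappa\bar u_2,\qquad\bar u_3=e_1-\bar u_1,\qquad u=\bar u-d.$$

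Then $e=(e_1,0,-\mathrm i\omega/\gamma)$ and $r_1=(\tau/\gamma-1)d_j$.

We now choose $\lambda$ so that (2.1) gives $\xi=0$. The equation of $u_4$ gives $\lambda_2=-\varepsilon/2$. The equation of $u_3$ gives

$$\lambda_1=(1+\tau)r_1+m_2d_3\quad\text{(type 1)},\qquad\lambda_1=r_1+(m_1-1)d_3\quad\text{(type 2)}.$$

In both types, the equations of $u_1$ and $u_2$ then reduce to

$$\varepsilon\pi=Md_1,\qquad\varepsilon\pi=2md_2,\qquad\text{where }\pi=\mu_3-e_3-(m-1)\varepsilon(d_1+d_2).$$

Both hold if we choose $\mu_3$ so that $\pi=1$. This defines a point $w$ whose subproblem solution is $\bar u$. By (4.3), $|e_1|\le\varepsilon/\sqrt{\gamma M}$, and therefore

$$|\lambda_1|+|\lambda_2|+|\mu_3-1|\le C\varepsilon/\sqrt\gamma.$$

Write $v-\mathrm i\omega w=(a,a')$ in the coordinates $(u,\mu)$. Its components are

$$\begin{gathered}a_1=(\kappa_i-\kappa)d_2+\mathrm i\omega d_1,\qquad a_3=-a_1-\mathrm i\omega e_1,\qquad a_2=-a_4=\mathrm i\omega d_2,\\a'=\big(-\tau a_j-\mathrm i\omega\lambda_1,\ -\mathrm i\omega\lambda_2,\ -\mathrm i\omega(\mu_3-1)\big).\end{gathered}$$

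Since $M(\kappa_i-\kappa)^2\le M\kappa_i\varepsilon^2=2m\varepsilon^2$, we have

$$M\big(|a_1|^2+|a_3|^2\big)+m|a_2|^2\le C\varepsilon^4.$$

With (4.3), this gives $\|v-\mathrm i\omega w\|_H^2\le C\varepsilon^4/\gamma$.

On the other hand, $\|u\|_P^2$ is a sum of nonnegative contributions, one from each constraint. The second constraint alone gives

$$\|w\|_H^2\ge2m|u_2|^2\ge\frac{2md_2^2}{\omega^2}\ge\frac1{4\gamma}.$$

Hence $\|Tw-\exp(\mathrm i\omega)w\|_H\le C\varepsilon^2\|w\|_H$. By nonexpansiveness,

$$\|T^kw\|_H\ge(1-Ck\varepsilon^2)\|w\|_H.$$

A real matrix that halves the norm of all real vectors does so for complex vectors too. The half-life is therefore at least $1/(2C\varepsilon^2)$. □

## 5 Conclusions

For $\tau\le0$ and a single block in the first group, intact subproblems never shorten the half-life by more than an absolute factor, and they can lengthen it by a factor of order $q$. For larger first groups and $\tau\le0$, the gain is at most quadratic. This order is attained for $p=2$ and $q\ge6$, because P3SADMM then works in a norm that no GS-ADMM reproduces on feasible directions.

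The constants have not been optimized, so Theorem 3.1 is compatible with moderate gains in experiments. The instances of Theorem 4.2 are specially constructed, and their dimension grows like $\varepsilon^{-2}$. That theorem concerns the scalar proximal weights in (1.3), not arbitrary proximal matrices. The comparison for $\tau>0$, which (1.4) permits only when $q\le3$, remains open.

## References

[1] Y. Shen, Y. Zuo, A. Yu. A partial PPa S-ADMM for multi-block for separable convex optimization with linear constraints. Preprint, Optimization Online.

[2] Y. Shen, X. Zhang, X. Zhang. A partial PPA block-wise ADMM for multi-block linearly constrained separable convex optimization. Optimization, 2020. DOI: 10.1080/02331934.2020.1728756.

[3] J. Bai, J. Li, F. Xu, H. Zhang. Generalized symmetric ADMM for separable convex optimization. Comput. Optim. Appl., 70:129–170, 2018.

[4] B.S. He, F. Ma, X.M. Yuan. Convergence study on the symmetric version of ADMM with larger step sizes. SIAM J. Imaging Sci., 9:1467–1501, 2016.

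[5] B.S. He, X.M. Yuan. Block-wise alternating direction method of multipliers for multiple-block convex programming and beyond. SMAI J. Comput. Math., 1:145–174, 2015.

[6] B.S. He, L.S. Hou, X.M. Yuan. On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. SIAM J. Optim., 25:2274–2312, 2015.

[7] W. Deng, M.-J. Lai, Z. Peng, W. Yin. Parallel multi-block ADMM with o(1/k) convergence. J. Sci. Comput., 71:712–736, 2017.

[8] B.S. He, F. Ma, S. Xu, X.M. Yuan. A rank-two relaxed parallel splitting version of the augmented Lagrangian method with step size in (0,2) for separable convex programming. arXiv:2205.02723.

[9] J. Bai, X. Chang, J. Li, F. Xu. Convergence revisit on generalized symmetric ADMM. arXiv:1906.07888.

[10] H. Wang, A. Banerjee, Z.-Q. Luo. Parallel direction method of multipliers. arXiv:1406.4064.

[11] M. Yan, W. Yin. Self equivalence of the alternating direction method of multipliers. In: Splitting Methods in Communication, Imaging, Science, and Engineering. Springer, 2016.

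[12] M.G. Crandall, T.M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math., 93:265–298, 1971.

[13] Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan, 27:640–665, 1975.

[14] J. Peypouquet, S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal., 17:1113–1163, 2010.

[15] B.S. He, X.M. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math., 130:567–577, 2015.

[16] M. Hong, Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. Math. Program., 162:165–199, 2017.

[17] W. Deng, W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. J. Sci. Comput., 66:889–916, 2016.

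[18] T. Kato. Perturbation Theory for Linear Operators. Second edition, Springer, 1976.
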